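# BidVer: Conditional Optimal Transport Is Complete for Tree Speculative Decoding

Claude

*Autonomous unpublished manuscript*

## Abstract

Lossless verification of a random draft tree is a joint optimal transport (OT) problem with variables for every possible tree. UniVer (Weng, Hu and Yairi, 2026) replaces it by one small problem per node, linked by a scalar prefix acceptance probability. It leaves open how to construct a globally optimal verifier and what one would cost. We show that the node-by-node decomposition becomes exact once the scalar is replaced by a random variable, which we call a *bid*. The resulting verifier, BidVer, can reproduce the output law of every lossless verifier. It therefore attains the global joint-OT optimum whenever subtrees are drafted independently. On trees with $B$ nodes, bids with $O(\varepsilon^{-2}\log^3(B/\varepsilon))$ values retain a $1-\varepsilon$ fraction of the optimum, for any depth and vocabulary. For Greedy trees and finite-state models this gives a quasi-polynomial approximation scheme, whose verifier is exactly lossless and runs in nearly linear time. Finally, we determine the Greedy topologies on which one verifier, reading only the drafted nodes, is optimal for all models at once.

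## 1 Introduction

Speculative decoding [1, 2] drafts tokens with a cheap model and checks them in one pass of the target model. The verifier should accept as many tokens as it can without changing the target distribution.

The optimum is understood along each dimension separately. For several candidates at one position it is the value of an OT problem [3, 4]. For one candidate at several positions it is attained by Block Verification [5, 7]. Trees combine the two. UniVer [8] treats them by passing a scalar down the tree and solving a conditional OT problem at each node. Its authors prove that each step is optimal, but give an example where the composition misses the global optimum. The loss can be a factor $\Omega(D/\log D)$ at depth $D$ (Appendix B). The known formulations of the global problem [7, 8] are exponentially large linear programs.

This leads to our question: *can the global problem be split into one conditional problem per node without loss, and how much information must pass along each edge?*

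A scalar records how often a node is accepted. It does not record how much that acceptance must be concentrated on favorable draws of the subtree, and this is what determines the competition between branches. We therefore let each subtree report a random bid: the probability with which it must be selected, given what was drafted inside it. The law of this bid is all that the rest of the tree needs to know.

Our results are the following.

- **Completeness.** Conditional OT with random bids attains the global joint-OT optimum exactly. It also matches every prefix-wise guarantee of every verifier that reads only the drafted nodes.
- **Small overhead.** Polylogarithmically many bid values suffice for a $1-\varepsilon$ approximation. For Greedy trees and finite-state models, such as $n$-gram models, the bids can be planned offline in quasi-polynomial time. The same scheme approximates the multi-path linear program of [7].
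- **A dichotomy.** A Greedy topology has a verifier that reads only the drafted nodes and is optimal for all models if and only if it is a sampled spine followed by deterministic expansions. On every other topology, optimality requires information about the model beyond the drafted nodes.

## 2 Preliminaries

### 2.1 Draft Trees and Joint OT

**Draft trees.** Nodes are strings over a finite vocabulary $\Sigma$, and the root $r$ is the empty string. We write $x\preceq z$ if $x$ is a prefix of $z$. The *row* of $x$ consists of the target distribution $p_x=\mathcal M_b(\cdot\mid x)$ and the law of the set $\mathcal C(x)\subseteq\Sigma$ of tokens drafted after $x$. These sets are drawn independently, starting from the root, and form the tree $T$. Siblings may be dependent in any way. Put
$$\pi_x(y)=\Pr[y\in\mathcal C(x)],\qquad \pi(x)=\Pr[x\in T].$$

The *history* of $x$ is $x$ together with the rows of its proper prefixes. The row of $x$ ranges over a finite set, as it does in finite precision, and this set may depend on the history. An *instance* is an admissible choice of all rows. In every instance, $T$ has at most $B$ nodes, root included.

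**Greedy trees.** A topology is a fixed rooted tree of *slots*. A slot with $m\ge1$ children is *expanded*. Under Greedy sampling [4, 8], its first $m-1$ children hold the most likely draft tokens. Its last child is a *sampled* slot, filled from the renormalized remainder of the draft distribution.

**Verifiers.** A verifier outputs a string $O=xy$, where $x\in T$ is the accepted node and $y$ is one more token. Let $Y$ be the result of extending $O$ to length $B$ with the target model. The verifier is *lossless* if $Y$ has the target law. Its *acceptance length* is $\tau=\mathbb E|O|$.

The *global joint-OT optimum* $\mathrm{OPT}$ is the largest $\tau$ of a lossless verifier that knows the whole instance. A *one-pass* verifier reads only $T$ and the rows of its nodes, and is lossless on every instance.

### 2.2 Constraints on Acceptance

Let $A(x)$ be the probability that $x$ is a prefix of the accepted node, so that $\tau=\sum_x A(x)$. An *antichain* is a set of nodes none of which is a prefix of another. The next lemma is the easy direction of the characterization that [7] gives for independent paths.

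**Lemma 1.** A verifier is lossless if and only if $\Pr[xy\preceq O]=A(x)p_x(y)$ for all $x,y$. In that case $A(r)=1$ and
$$A(xy)\le A(x)\,p_x(y), \tag{1}$$
$$\sum_{x\in S}A(x)\le \Pr[T\cap S\neq\emptyset]\quad\text{for every antichain }S. \tag{2}$$

In particular, $A$ determines the output law, since $\Pr[O=xy]=A(x)p_x(y)-A(xy)$.

## 3 Method

### 3.1 Overview

BidVer keeps the two phases of UniVer.

**Allocation Phase: Laws Move Down.** Each node $x$ receives a probability law $\mu_x$ on $[0,1]$. It uses its row to assign laws to its possible children.

**Decision Phase: Bids Move Up.** Each node reads the bids of its drafted children, points to at most one of them, and issues its own bid $t_x\sim\mu_x$. The accepted path follows the pointers from the root. The rules are chosen so that a node bidding $t$ lies on this path with probability exactly $t$.

### 3.2 BidVer Algorithm

For a law $\mu$ on $[0,\infty)$ with finite mean and $t\sim\mu$, let $\Psi_\mu(g)$ be the largest value of $\mathbb E[t\mathbf 1_E]$ over randomized events $E$ of probability $g$. This is the integral of the top $g$ quantiles, so it is concave and nondecreasing. With $\Phi_\mu(h)=\mathbb E[t-h]_+$, the standard duality is
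$$\Psi_\mu(g)=\inf_{h\ge0}\{hg+\Phi_\mu(h)\},\qquad \Phi_\mu(h)=\max_{g\in[0,1]}\{\Psi_\mu(g)-hg\}. \tag{3}$$

Write $\Psi_x$ and $\Phi_x$ for the functions of $\mu_x$, and $a_x$ for its mean. For $g\in[0,1]^\Sigma$, put
$$F_x(g)=1-\mathbb E\prod_{y\in\mathcal C(x)}(1-g_y).$$
This is the probability that some drafted child is marked, when each $y$ is marked independently with probability $g_y$.

**Definition 2 (Plan).** A *plan* gives each node with $\pi(x)>0$ a finitely supported law $\mu_x$ on $[0,1]$. The law $\mu_r$ is the point mass at $1$, and at every node
$$\sum_y\pi_x(y)\,\Psi_{xy}(g_y)\le\Psi_x\big(F_x(g)\big)\qquad\text{for all }g\in[0,1]^\Sigma, \tag{P1}$$
$$\pi_x(y)\,a_{xy}\le a_x\,p_x(y)\qquad\text{for all }y. \tag{P2}$$
Terms with $\pi_x(y)=0$ are zero. A plan defined on all instances is *top-down* if $\mu_x$ depends only on the history of $x$.

A *routing rule* at $x$ is a joint law of $(\mathcal C(x),(t_y)_{y\in\mathcal C(x)},t,J)$ with these properties:

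- $\mathcal C(x)$ has its draft law, and given $\mathcal C(x)$ the bids $t_y\sim\mu_{xy}$ are independent;
- $t\sim\mu_x$ and $J\in\mathcal C(x)\cup\{\bot\}$.

To a child $y$ that bids $s$, the rule *delivers*
$$e(y,s)=\mathbb E\big[t\,\mathbf 1\{J=y\}\ \big|\ y\in\mathcal C(x),\ t_y=s\big].$$
The rule is *exact* if $e(y,s)=s$ for all possible $(y,s)$. Finding an exact rule is the conditional OT problem at $x$. Lemma 9 shows that it is solvable precisely when (P1) holds.

**Algorithm 1 (BidVer).**

1. *Allocation.* For each $x\in T$, from the root down, obtain the laws $\mu_{xy}$ from the plan and an exact routing rule at $x$.
2. *Decision.* For each $x\in T$ in post-order, draw $(t_x,J_x)$ from the rule, conditionally on the children and their bids.
3. Follow the pointers from $r$ until reaching a node $x$ with $J_x=\bot$.
4. Draw $y$ with probability proportional to $a_xp_x(y)-\pi_x(y)a_{xy}$, and output $xy$.

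Appendix A works through a small case.

## 4 Theoretical Guarantees

We show that BidVer is lossless, that it is complete, and that it can be made small. We then determine when optimality needs no knowledge of the model. All proofs are in Appendix C.

**Theorem 3 (Losslessness).** For every plan, BidVer is lossless and has $A(x)=\pi(x)a_x$. With a top-down plan it is a one-pass verifier.

**Theorem 4 (Completeness).** Let $A(x)\ge0$ be any function of the history of $x$, with $A(r)=1$, that satisfies (1) and (2) on every instance. Then some top-down plan has $\pi(x)a_x=A(x)$ on every instance.

**Corollary 5 (Global Optimality).**

(a) Fix an instance and a lossless verifier with complete information. Some top-down plan gives BidVer the same output law on that instance. In particular, BidVer attains $\mathrm{OPT}$ there, and it remains lossless on all other instances.

(b) Fix a one-pass verifier. Some top-down plan accepts every prefix $x$ at least as often as that verifier does in its worst instance with the same history of $x$.

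**Remark.** For UniVer and for token-by-token verifiers, $A(x)$ depends only on the history of $x$. Part (b) therefore covers them with no loss.

The laws in Theorem 4 may have very large supports. Rounding bids up at every level would compound an error with the depth. The next theorem avoids this.

**Theorem 6 (Few Bid Values).** Let $0<\varepsilon<1/2$. Every top-down plan can be replaced by a top-down plan whose laws each have at most
$$K=O\big(\varepsilon^{-2}\log^3(B/\varepsilon)\big)$$
values, and whose acceptance length is at least $1-\varepsilon$ times the original on every instance.

A *finite-state model* gives each node a state that determines its target and draft distributions. The root state is fixed. The state of $xy$ is drawn independently from a given law that depends on $y$ and on the state of $x$. We regard the state as part of the row, so it is observed only on $T$. Deterministic transitions include $n$-gram models. Random transitions describe a verifier that knows only statistics of the rows it has not seen.

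**Theorem 7 (Planning).** Take a Greedy topology with $B$ slots and a finite-state model with rational entries. In time
$$\mathrm{poly}(\text{input size})\cdot\exp\!\big(O(\varepsilon^{-2}\log^4(B|\Sigma|/\varepsilon))\big)$$
one can compute tables for a one-pass verifier with the following properties.

1. Its expected acceptance length is at least $1-\varepsilon$ times that of every top-down plan. With deterministic transitions it is at least $(1-\varepsilon)\,\mathrm{OPT}$.
2. A round takes $O(BK^2(|\Sigma|+K))$ arithmetic operations and table lookups.
3. It stays exactly lossless if the true target distributions differ from those of the model.

With deterministic transitions, the same conclusions hold for i.i.d. draft paths with $B$ tokens in total, which is the setting of [7].

The last theorem allows all target and draft distributions. Two slots are *comparable* if they lie on a common root-to-leaf path.

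**Theorem 8 (Dichotomy).** Fix a Greedy topology with at most $m$ children per slot, and let $|\Sigma|\ge m+2$. The following are equivalent.

1. A single one-pass verifier attains $\mathrm{OPT}$ on every instance.
2. Every expanded sampled slot is comparable with every sampled slot.
3. There is a path of sampled slots from the root to a slot $\sigma$, possibly the root itself, such that all other children of the proper ancestors of $\sigma$ are leaves, and no sampled slot strictly below $\sigma$ is expanded.

If only the root and sampled slots are expanded, then $\mathrm{OPT}=\sum_xA^*(x)$, where
$$A^*(r)=1,\qquad A^*(xy)=\min\{\pi(xy),\ A^*(x)p_x(y)\}. \tag{4}$$

**Remark.** The gap example in [8, Appendix C] is of this last kind. Formula (4) gives its optimum of $1.400$ accepted draft tokens, so that gap can be closed with no off-tree information. The complete binary tree of depth two already violates condition 2.

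## 5 Related Work

**Multi-Draft and Multi-Step Verification.** SpecTr [3] introduced the OT view, and Hu et al. [4] solved the single-step problem for Greedy sampling. Traversal Verification [6] extends Block Verification [5] to trees. The two-phase structure and the scaled target in (P2) come from UniVer [8].

**Global Optima.** Thomas, Hidary and Pal [7] express the optimum for i.i.d. paths through constraints (1) and (2), and replace the resulting program by a greedy path ranking. SpecTr-GBV [9] optimizes over conditionally independent couplings and modifies the target of the next round. Hu et al. [10] find the optimum among verifiers that are lossless conditionally on the realized tree. Our benchmark has neither restriction.

**Auctions and Rounding.** Lemma 9 is a variant of Border's theorem on reduced-form auctions [11], with an item of random size. Hart and Reny [12] state Border's condition through majorization. Alaei et al. [13] implement reduced forms by passing a token between bidders. Sparsifying a law to obtain an approximation scheme appears in Feng, Liu and Liu [14]. Our rounding is a multiplicative analogue of the Poisson operator of Szász [15]. The new steps here are the exact recursion over a random tree with unseen rows, and a rounding that commutes with this recursion.

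## 6 Conclusion

The gap between conditional and joint OT comes from summarizing a prefix by one number. A random bid closes it, and polylogarithmically many bid values close it up to $\varepsilon$. The expensive part is choosing the plan. This can be done offline, and errors in the assumed target do not affect losslessness.

**Limitations and Future Work.** We report no experiments. The planning algorithm is a complexity result, and its exponent is too large for direct use. For a neural target the plan would have to be learned, and we prove no guarantee for that. Under random transitions, Theorem 7 compares with top-down plans and not with all one-pass verifiers. Drafters that prune across branches fall outside our independence assumption. Whether planning can be done in polynomial time for fixed $\varepsilon$ is open.

## Appendix A: A Worked Two-Layer Example of BidVer

Call a node a *fork* if it has two children and both are always drafted. Greedy sampling produces one when the draft distribution has two tokens.

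Let the root be a fork with target $(1/2,1/2)$. Each child drafts one uniform token from $\{1,2\}$, where the target is $(1/4,3/4)$.

A leaf holding token $1$ bids $1/4$, and a leaf holding token $2$ bids $3/4$. Each child of the root points to its leaf and repeats that bid. The root points to the larger bid and breaks ties fairly. A bid of $1/4$ then wins with probability $1/4$, and a bid of $3/4$ wins with probability $3/4$. All rules are exact and (P2) holds, so BidVer always accepts two draft tokens.

UniVer gives the two children prefix probabilities $1/2$ and $1$. The second child is reached half of the time, and then accepts its leaf with probability $3/4$. On average UniVer accepts $1+\frac12+\frac38=\frac{15}8$ draft tokens.

## Appendix B: Gaps of Simpler Verifiers

**UniVer can lose a nearly linear factor.** Concatenate $k$ blocks. A block is a fork with uniform target, followed by one uniform draft token from $\{0,1\}$, where the target always emits $0$. End with a chain of $\ell=\lceil(4/3)^k\rceil$ tokens on which both models are the same point mass. The depth is $D=2k+\ell$.

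From prefix probability $1$, UniVer passes a block exactly when one of its two sampled tokens is $0$, and it then has prefix probability $1$ again. It therefore accepts at most $2\sum_{j\ge0}(3/4)^j+\ell(3/4)^k\le10$ draft tokens on average.

Let $g_k$ be the probability that $T$ contains a full path of positive target probability. Then $g_0=1$ and $g_{j+1}=g_j-g_j^2/4$, so $1/g_{j+1}\le 1/g_j+1/3$. Accept a uniformly random such path if there is one, and otherwise emit one target token. By symmetry this is lossless. Hence $\mathrm{OPT}\ge\ell/(k+1)=\Omega(D/\log D)$.

**No fixed number of bid values is exact.** In Appendix A, use $n=8K$ uniformly drafted tokens with target probabilities $(2j-1)/n^2$. Selecting the larger token, with fair ties, is lossless and accepts two tokens.

Suppose a plan with $K$ values per law accepts $2-\lambda$ tokens on average. Let $S$ be the sum of the functions $\Psi$ of the root's two children. Apply (P1) at the root, and at each child with its top $gn$ tokens marked. This gives
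$$2g-g^2-\lambda\le S(g)\le 2g-g^2\qquad\text{for }g\in\{0,1/n,\dots,1\}.$$
Since $S$ has fewer than $2K$ linear pieces, it is linear across three consecutive such points. At the middle point the parabola exceeds its chord by $1/n^2$. Thus $\lambda\ge1/(64K^2)$, and Theorem 6 requires $K=\Omega(\varepsilon^{-1/2})$.

## Appendix C: The Proofs of the Theorems

### C.1 Constraints and Local Transport

**Proof of Lemma 1.** If $x\preceq Y$, then either $x$ is accepted or $|O|\le|x|$. In the second case the token after $x$ is drawn from $p_x$. Hence
$$\Pr[xy\preceq Y]=\Pr[xy\preceq O]+\big(\Pr[x\preceq Y]-A(x)\big)p_x(y).$$
Losslessness says that the left side equals $\Pr[x\preceq Y]\,p_x(y)$ for all $x,y$, which gives the equivalence. Inequality (1) follows from $A(xy)\le\Pr[xy\preceq O]$. For (2), acceptances of different nodes of $S$ are disjoint events, and each implies $T\cap S\ne\emptyset$. ∎

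**Lemma 9 (Local Transport).** Fix a node $x$, and discrete laws $\mu_x,\mu_{xy}$ on $[0,\infty)$ with finite means.

(a) If an exact routing rule exists, then (P1) holds.

(b) Suppose the supports are finite and (P1) holds with $\xi\ge0$ added to its right side. Put $w(y,s)=\pi_x(y)\mu_{xy}(s)$. Then some rule has $e(y,s)\le s$ and
$$\sum_{y,s}w(y,s)\big(s-e(y,s)\big)\le\xi.$$

*Proof.* (a) Mark $y$ when $t_y$ is in its top $g_y$ quantiles, breaking ties with independent coins. By exactness,
$$\sum_y\pi_x(y)\Psi_{xy}(g_y)=\mathbb E[t;\ J\text{ is marked}]\le\mathbb E[t;\ \text{some child is marked}]\le\Psi_x(F_x(g)).$$

(b) The rules form a polytope on which $e$ is linear. By the minimax theorem,
$$\min_{\text{rule}}\sum w\,[s-e]_+=\max_{0\le\lambda\le1}\ \min_{\text{rule}}\ \sum w\,\lambda\,(s-e),$$
where $\lambda=\lambda(y,s)$.

Fix $\lambda$. Let $\Lambda=\max_{y\in\mathcal C(x)}\lambda(y,t_y)$, with $\Lambda=0$ if there are no children. Let $J$ attain this maximum, and couple $t$ comonotonically with $\Lambda$. Put $g_y(u)=\mu_{xy}\{s:\lambda(y,s)>u\}$, so that $\Pr[\Lambda>u]=F_x(g(u))$. Then
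$$\sum w\lambda e=\mathbb E[t\Lambda]=\int_0^1\Psi_x\big(F_x(g(u))\big)\,du,$$
$$\sum w\lambda s\le\int_0^1\sum_y\pi_x(y)\Psi_{xy}(g_y(u))\,du.$$
So the minimax value is at most $\xi$.

Take a minimizing rule. Wherever $e(y,s)>s$, change $J=y$ to $\bot$ with probability $1-s/e(y,s)$ on the event $t_y=s$. This removes the excess and changes nothing else. ∎

### C.2 Losslessness of BidVer

**Proof of Theorem 3.** Exact rules exist by Lemma 9. Let $\mathcal D_x$ comprise the subtree drafted at $x$ and all coins used in it. By induction from the leaves, $t_x$ is a function of $\mathcal D_x$ with law $\mu_x$. The inputs of each rule therefore have the stipulated law.

We claim that
$$\Pr[\text{the path reaches }x\mid x\in T,\ \mathcal D_x]=t_x.$$
At the root both sides equal $1$. If the claim holds at $x$, the corresponding probability at $xy$ is
$$\mathbb E\big[t_x\mathbf 1\{J_x=y\}\ \big|\ xy\in T,\ \mathcal D_{xy}\big].$$
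The rule at $x$ sees $\mathcal D_{xy}$ only through $t_{xy}$. So this equals $e(y,t_{xy})=t_{xy}$, which proves the claim. Taking expectations gives $A(x)=\pi(x)a_x$.

The path stops at $x$ with probability $A(x)-\sum_yA(xy)$. This is $\pi(x)$ times the sum of the weights in step 4, and those weights are nonnegative by (P2). Therefore
$$\Pr[xy\preceq O]=A(xy)+\pi(x)\big(a_xp_x(y)-\pi_x(y)a_{xy}\big)=A(x)p_x(y),$$
and Lemma 1 gives losslessness. For a top-down plan, everything used at $x$ depends only on the rows of $x$ and its ancestors, which lie in $T$. ∎

### C.3 Completeness and Global Optimality

**Proof of Theorem 4.** Fix a history of $x$ with $\pi(x)>0$. Let $G_x$ be the finite set of points
$$(g,v)=\Big(\Pr[T\cap S\ne\emptyset\mid x\in T],\ \ \frac1{\pi(x)}\sum_{z\in S}A(z)\Big),$$
taken over all admissible rows at and below $x$, and all antichains $S$ of nodes $z\succeq x$.

The choices $S=\emptyset$ and $S=\{x\}$ give the points $(0,0)$ and $(1,A(x)/\pi(x))$. Every point has $v\le g$ by (2), and $v\le A(x)/\pi(x)$ by (1).

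Let $\Psi_x$ be the upper concave envelope of $G_x$. It is piecewise linear, its slopes lie in $[0,1]$, and it joins the two points just listed. Let $\mu_x$ be the law of its slope at a uniform point of $[0,1]$. Then $\Psi_{\mu_x}=\Psi_x$ and $a_x=A(x)/\pi(x)$. The law depends only on the history. At the root $\Psi_r(g)=g$, so $\mu_r$ is the point mass at $1$. Condition (P2) is (1).

To prove (P1), fix the row of $x$. Suppose first that each $(g_y,\Psi_{xy}(g_y))$ is a vertex of $\Psi_{xy}$. It then belongs to $G_{xy}$, and is realized by an antichain $S_y$ and a choice of rows in the subtree of $xy$.

These subtrees are disjoint, so all the choices can be made in one instance. Doing so changes no value $A(z)$ with $z\in S_y$, because $A(z)$ depends only on the history of $z$. The union of the $S_y$ is an antichain. Given $x\in T$, it is hit with probability $F_x(g)$. Hence
$$\Big(F_x(g),\ \sum_y\pi_x(y)\Psi_{xy}(g_y)\Big)\in G_x,$$
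which gives (P1) for this $g$.

For general $g$, round each $g_y$ independently to one of its two adjacent vertices, obtaining $\Gamma_y$ with mean $g_y$. Then $\mathbb E\Psi_{xy}(\Gamma_y)=\Psi_{xy}(g_y)$. Since $F_x$ is affine in each coordinate, $\mathbb EF_x(\Gamma)=F_x(g)$. By the vertex case and Jensen's inequality,
$$\sum_y\pi_x(y)\Psi_{xy}(g_y)\le\mathbb E\,\Psi_x(F_x(\Gamma))\le\Psi_x(F_x(g)).\qquad∎$$

**Proof of Corollary 5.** (a) Let $A(x)$ be the given verifier's acceptance probability if the history of $x$ agrees with the fixed instance, and $0$ otherwise. Condition (1) holds on every instance. For (2), discard the nodes of $S$ whose histories disagree. The probability of hitting the remaining nodes depends only on their histories, so it is the same as in the fixed instance. Now apply Theorem 4, and recall that $A$ determines the output law.

(b) Modify the verifier so that it keeps appending target tokens as long as its output is a node of $T$. It remains a one-pass verifier. Its acceptance probabilities can only increase, and become
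$$\bar A(x)=\Pr[x\preceq Y,\ x\in T]=\mathcal M_b(x)-\Pr[x\preceq Y,\ x\notin T].$$
When $x\notin T$, the verifier sees no row at or below $x$. Thus $\bar A(x)$ does not depend on those rows.

Let $A(x)$ be the minimum of $\bar A(x)$ over instances with the given history. It satisfies (2) because $A\le\bar A$.

For (1), fix a history of $xy$, and take an instance attaining the minimum for $x$. Change its rows at and below $x$ to agree with the fixed history of $xy$. This leaves $\bar A(x)$ unchanged, so
$$A(xy)\le\bar A(xy)\le\bar A(x)p_x(y)=A(x)p_x(y).$$
Theorem 4 completes the proof. ∎

### C.4 Few Bid Values

A *$\xi$-plan* is defined like a plan, with two relaxations. Condition (P1) has $\xi$ added to its right side, and (P2) is replaced by
$$\sum_y\big[\pi_x(y)a_{xy}-a_xp_x(y)\big]_+\le\xi. \tag{5}$$

**Lemma 10 (Repair).** Every $\xi$-plan can be turned into a plan without increasing any support size. No mass $\pi(x)a_x$ increases, and the masses decrease by at most $B^3\xi$ in total. The construction preserves the top-down property.

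*Proof.* Write $\hat A(x)=\pi(x)a_x$, and take the rules of Lemma 9(b).

*Restoring (P1).* Define $f_r(1)=1$ and
$$f_{xy}(s)=\mathbb E\big[f_x(t)\mathbf 1\{J=y\}\ \big|\ y\in\mathcal C(x),\ t_y=s\big]. \tag{6}$$
By induction $f_x(s)\le s$. Relabeling each bid $t_x$ as $f_x(t_x)$ makes all rules exact. The new laws thus satisfy (P1), by Lemma 9(a).

Let $A^-(x)=\pi(x)\,\mathbb Ef_x(t_x)$. The children of $x$ lose the shortfall of the rule and at most the loss at $x$:
$$\sum_y\big(\hat A(xy)-A^-(xy)\big)\le\pi(x)\xi+\hat A(x)-A^-(x).$$
So the total loss $d_k$ at depth $k$ satisfies $d_k\le\xi\sum_{|x|<k}\pi(x)\le B\xi$.

*Restoring (P2).* Multiply the new bid at $x$ by $c_x$, where
$$c_r=1,\qquad c_{xy}=c_x\min\Big\{1,\ \frac{A^-(x)p_x(y)}{A^-(xy)}\Big\}. \tag{7}$$
The minimum is read as $1$ if $A^-(xy)=0$. This enforces (P2). It preserves (P1) because $c_{xy}\le c_x$.

Let $l_k=\sum_{|x|=k}(1-c_x)A^-(x)$ be the further loss at depth $k$. Using $\sum_yA^-(xy)\le A^-(x)$ and then (5),
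$$l_{k+1}-l_k\le\sum_{|x|=k}\sum_y\big[A^-(xy)-A^-(x)p_x(y)\big]_+\le d_k+\xi\sum_{|x|=k}\pi(x)\le B\xi.$$
Thus $d_k+l_k\le(k+1)B\xi$. Summing over $k<B$ gives the claim. ∎

**Proof of Theorem 6.** We obtain the factor $1-3\varepsilon$ for $\varepsilon\le1/3$, which suffices after rescaling. Set
$$\xi=\frac{\varepsilon}{B^3},\qquad \eta=\frac\xi B,\qquad L=\ln\frac1\eta,\qquad \rho=\frac2\varepsilon\ln\frac1\xi,\qquad \delta=\frac{\varepsilon}{8\rho L}.$$

*Step 1: Keep bids away from $0$ and $1$.* Let $n_x\le B$ be the largest possible size of the subtree at $x$, given its history. Then $\sum_{y\in\mathcal C(x)}n_{xy}\le n_x$ almost surely. Summing only over marked children gives
$$\sum_y\pi_x(y)\,n_{xy}\,g_y\le n_xF_x(g).$$
Replace each bid $t$ at $x$, including the root, by $(1-2\varepsilon)t+\eta n_x$. This replaces $\Psi_x(g)$ by $(1-2\varepsilon)\Psi_x(g)+\eta n_xg$, so (P1) still holds. Inequality (5) holds because $\eta B=\xi$. All bids now lie in $[\eta,1-\varepsilon]$.

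*Step 2: Poisson rounding.* For $t\ge\eta$, let
$$Z(t)=\eta(1+\delta)^N,\qquad N\sim\mathrm{Poisson}\big(\delta^{-1}\ln(t/\eta)\big).$$
Then $\mathbb EZ(t)=t$. Replace each bid $t$ by $Z(t)$. Means are unchanged, and we claim that (P1) still holds exactly.

First, $u(t)=\mathbb E\varphi(Z(t))$ is convex on $[\eta,\infty)$ for each $\varphi(z)=[z-h]_+$. Differentiating in the Poisson parameter gives
$$u'(t)=\mathbb E\Big[\frac{Z(t)}t\,\Delta(Z(t))\Big],\qquad \Delta(z)=\frac{\varphi((1+\delta)z)-\varphi(z)}{\delta z}.$$
The function $\Delta$ is nondecreasing. Weighting by $Z(t)/t$ turns $N$ into a Poisson variable of mean $(1+\delta)\delta^{-1}\ln(t/\eta)$, which increases stochastically with $t$. Hence $u'$ is nondecreasing.

Next, take an exact rule at $x$ for the laws of Step 1. Put
$$\beta(y,s)=\Pr[J=y\mid y\in\mathcal C(x),\ t_y=s]\in(0,1].$$
Let $t^\circ=t_J/\beta(J,t_J)$ if $J\ne\bot$, and $t^\circ=t$ otherwise. By exactness, $t^\circ=\mathbb E[t\mid J,t_J]$ on $\{J\ne\bot\}$. Jensen's inequality gives $\mathbb Eu(t^\circ)\le\mathbb Eu(t)$ for every $h$. By (3),
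$$\Psi_{\mathrm{law}(Z(t^\circ))}\le\Psi_{\mathrm{law}(Z(t))}. \tag{8}$$

Now draw $\hat t_y=Z(t_y)$ with fresh independent coins, and keep the same pointer $J$. If $J=\bot$, let $\hat t=Z(t)$. Otherwise let
$$\hat t=\hat t_J\,(1+\delta)^{N'},\qquad N'\sim\mathrm{Poisson}\big(\delta^{-1}\ln(1/\beta(J,t_J))\big),$$
again with fresh coins. Independent Poisson variables add, so $\hat t$ has the law of $Z(t^\circ)$. Also
$$\mathbb E\big[\hat t\,\mathbf 1\{J=y\}\ \big|\ y\in\mathcal C(x),\ t_y,\ \hat t_y\big]=\beta(y,t_y)\cdot\frac{\hat t_y}{\beta(y,t_y)}=\hat t_y.$$
This is an exact rule for the rounded children, with parent law that of $Z(t^\circ)$. Lemma 9(a) and (8) prove the claim.

*Step 3: Truncate.* We have $\rho\ge1$ and $(1+\rho)\delta\le1$, so
$$(1+\delta)^{1+\rho}-1\le(1+\rho)\delta+4\rho^2\delta^2.$$
For $\eta\le t\le1-\varepsilon$, the Poisson generating function gives
$$\mathbb E[Z(t);\ Z(t)>1]\le\mathbb EZ(t)^{1+\rho}\le t^{1+\rho}e^{4\rho^2\delta L}\le e^{-\varepsilon\rho+\varepsilon\rho/2}=\xi.$$

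Replace every bid above $1$ by $0$. This lowers each $\Psi_x$ and each $a_x$ by at most $\xi$. Then reset the root's bid to $1$, which only relaxes the conditions there.

The result is a top-down $2\xi$-plan. Its bids are $0$ or of the form $\eta(1+\delta)^j\le1$, so their number is at most
$$2+2L/\delta=O\big(\varepsilon^{-2}\log^3(B/\varepsilon)\big).$$

Apply Lemma 10. Before truncation, each mass $\pi(x)a_x$ was at least $1-2\varepsilon$ times its original value. Truncation and repair remove at most $B\xi+2B^3\xi\le3\varepsilon$ in total. The new acceptance length is therefore at least
$$1+(1-2\varepsilon)(\tau-1)-3\varepsilon\ge(1-3\varepsilon)\tau.\qquad∎$$

Both proofs bound the losses node by node. They remain valid if only some of the nodes count toward the acceptance length.

### C.5 Planning

**Proof of Theorem 7.**

*Reduction to two kinds of node.* At a node with $m$ children, encode the next token by successive choices: the top token or not, the second token or not, and so on, and finally a token from the remainder. Give these choices their conditional target probabilities. This inserts $m-1$ auxiliary nodes, which do not count toward the acceptance length. The new tree has at most $2B$ nodes. Every expanded node is either a fork or has a single sampled child.

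A lossless verifier for the new tree gives one for the old tree, by finishing any partly encoded token from the target row.

Conversely, take the function $A$ of a top-down plan for the old tree. Give an auxiliary node of $x$ the mass $A(x)$ times its conditional target probability. This preserves (1). If an antichain contains an auxiliary node of $x$, replace all its elements below $x$ by $x$. The hitting event is unchanged and the mass does not decrease. Repeating this step proves (2). Theorem 4 now gives a top-down plan of the same value on the new tree.

*Discretization.* Apply Theorem 6 to this plan. Put $\xi=\varepsilon/(2B)^3$ and $M=\lceil(K+1)/\xi\rceil$. Let $\mathcal L$ be the set of laws on $[0,1]$ with at most $K+1$ values, whose values and probabilities are multiples of $1/M$. Then $|\mathcal L|\le(M+1)^{2K+2}$.

Round all values and probabilities down, and move the leftover probability to $0$. Each $\Psi_x$ decreases by at most $\xi$. We obtain a $\xi$-plan with laws in $\mathcal L$, and the value decreases by at most $2B\xi$.

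*Dynamic program.* Let $W(\sigma,s,\mu)$ be the best expected value of the proper descendants of a drafted node with slot $\sigma$, state $s$ and law $\mu\in\mathcal L$. It is zero at leaves. Otherwise
$$W(\sigma,s,\mu)=\max_{(\mu_y)}\ \sum_y\pi_x(y)\Big(\kappa_y\,\mathrm{mean}(\mu_y)+\mathbb E_{s'\mid s,y}\,W(\sigma_y,s',\mu_y)\Big).$$
Here $\pi_x$ is determined by $(\sigma,s)$, and $\sigma_y$ is the slot of child $y$. The weight $\kappa_y$ is $0$ for auxiliary nodes, which inherit their parent's state, and $1$ otherwise.

The maximum is over laws $\mu_y\in\mathcal L$ that pass a local test. The test will accept every choice meeting the conditions of a $\xi$-plan, and only choices meeting those of a $2\xi$-plan.

At a fork, enumerate both laws and check the $\xi$-conditions exactly. It suffices to check (P1) at pairs of breakpoints. Between breakpoints the left side is affine, and the right side is concave in each coordinate.

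At a node with one sampled child, $F_x(g)=\sum_y\pi_x(y)g_y$. By (3), the relaxed condition (P1) is equivalent to
$$\sum_y\pi_x(y)\Phi_{xy}(h)\le\Phi_x(h)+\xi\qquad\text{for all }h\ge0.$$
The left side is convex and nonincreasing. The right side is affine between consecutive points of $\{0\}\cup\operatorname{supp}\mu_x$, and constant after the last. So only those points need checking.

Together with (5), this is a multiple-choice knapsack problem with at most $K+3$ additive constraints. Round each token's contribution to each constraint down to a multiple of $\xi/|\Sigma|$, and use the rounded constraints as the test. Dynamic programming over the tokens solves the rounded problem in $|\mathcal L|\,(|\Sigma|/\xi)^{O(K)}$ steps.

Backward induction thus finds a top-down $2\xi$-plan whose expected value is at least that of every top-down $\xi$-plan in $\mathcal L$. All numbers have polynomial bit length. The total time is $\mathrm{poly}(\text{input size})\cdot(B|\Sigma|/\varepsilon)^{O(K)}$.

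Lemma 10 costs at most $2\varepsilon$ more. Acceptance lengths are at least $1$, so rescaling $\varepsilon$ gives the factor $1-\varepsilon$. With deterministic transitions, the best top-down plan attains $\mathrm{OPT}$ by Corollary 5(a).

*Running the verifier.* For each table entry, store the rule of Lemma 9(b). It solves a linear program of size $\mathrm{poly}(K,|\Sigma|)$. During a round, evaluate (6) and (7) for all possible children of the drafted nodes. This costs $O(K^3)$ at a fork and $O(K^2|\Sigma|)$ at any other node.

Draw bids and pointers from the stored rules. Keep a pointer from $x$ to $y$ with probability $c_{xy}/c_x$, read as $0$ if $c_x=0$, and otherwise change it to $\bot$. The induction in Section C.2 shows that $x$ is reached with conditional probability $c_xf_x(t_x)$. Step 4 of Algorithm 1, with the repaired means, is therefore lossless.

The target enters this procedure only through (7) and step 4. Using the true target rows there keeps it lossless even if the model's target rows are wrong.

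*Independent paths.* Given $n$ i.i.d. paths, start each with an auxiliary token carrying its index, and let the target choose this index uniformly. This is a Greedy tree whose root has $n$ children that are always drafted. A lossless verifier for it gives one for the paths: delete the index, and append a target token if nothing remains.

Conversely, take a lossless verifier for the paths. Permute its inputs at random, and attribute the accepted node to a uniformly chosen path containing it. By symmetry, the indexed prefix $(i,x)$ is accepted with probability $A(x)/n$. These probabilities satisfy (1) and (2). By Theorem 4 the two optima coincide, so the algorithm above applies. ∎

### C.6 The Dichotomy

**Proof of Theorem 8.**

*Condition 2 implies condition 3.* Let $\sigma$ be the deepest expanded sampled slot, or the root if there is none. The sampled child of each proper ancestor of $\sigma$ is comparable with $\sigma$, so it lies on the path to $\sigma$. Any other child of such an ancestor is a leaf, since otherwise its own sampled child would be incomparable with $\sigma$. No sampled slot below $\sigma$ is expanded, by the choice of $\sigma$.

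*Condition 3 implies condition 1.* Define $A^*$ by (4) on the nodes that are not strictly below slot $\sigma$. By Lemma 1, every lossless verifier has $A\le A^*$ there.

For a node $x$ in slot $\sigma$, extend $A^*$ below $x$ so as to maximize its sum, subject to (1) and (2) within that subtree. The values of any lossless verifier below $x$ are feasible for this problem. Hence $\mathrm{OPT}\le\sum_zA^*(z)$.

Apply the construction of Theorem 4 to the subtree at $x$, with its rows fixed. It gives laws with $\Psi_x(g)\le\min\{g,a_x\}$, where $a_x=A^*(x)/\pi(x)$. These laws depend only on $a_x$ and on the rows of the expanded nodes at or below $x$. All those nodes are in $T$ whenever $x$ is.

Now give every node on the spine, including those in slot $\sigma$, the Bernoulli law of mean $a_x=A^*(x)/\pi(x)$. Its function is $\Psi_x(g)=\min\{g,a_x\}$, so (P1) still holds in slot $\sigma$. Give each deterministic leaf $xy$ beside the spine the constant bid $a_xp_x(y)$. Condition (P2) holds by construction.

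It remains to check (P1) at a spine node $x$ above $\sigma$. Let $P$ be the sum of its deterministic children's bids, and $\gamma$ their largest $g_y$, both $0$ if there are none. Over the sampled tokens, put
$$Q=\sum_y\pi_x(y)a_{xy},\qquad G=\min\Big\{Q,\ \sum_y\pi_x(y)g_y\Big\}.$$
Then $P+Q\le a_x\le1$, and the left side of (P1) is at most $G+\gamma P$. This is at most $a_x$. It is also at most $G+\gamma(1-G)\le F_x(g)$. So (P1) holds.

BidVer with this plan reads only rows in $T$ and attains $\sum_zA^*(z)$. If only the root and sampled slots are expanded, take $\sigma$ to be the last slot of the spine, which is a leaf. This gives the closed form (4).

*Condition 1 implies condition 2.* Suppose an expanded sampled slot $\sigma$ is incomparable with a sampled slot $\sigma'$. Choose draft rows so that all their proper ancestors hold fixed tokens. Arrange the following independent choices:

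- slot $\sigma$ holds node $b$ or node $c$, each with probability $1/2$;
- its sampled child holds a token called $0$ with probability $1/2$;
- slot $\sigma'$ holds a node $u$ with probability $1/2$.

Let $*$ be a token that is never drafted. A vocabulary of size $m+2$ allows all of this.

The target passes through $b$, $c$ and $u$ with probabilities $1/4$, $1/4$ and $3/8$. With the remaining probability $1/8$ it emits $*$ at the parent of $u$. After $u$, $b0$ and $c0$ it emits $*$.

Consider three instances that differ only in the target rows at $b$ and $c$. In $I_b$, the target emits $0$ after $b$ and $*$ after $c$. In $I_c$ these roles are exchanged. In $I_*$ it emits $*$ after both.

In $I_b$, accept the first node of the list $(b0,\ u,\ c,\ \text{parent of }u)$ that lies in $T$, and append $*$. The four cases have probabilities $1/4$, $3/8$, $1/4$ and $1/8$. This verifier is lossless, and it accepts every node with $\pi(x)>0$ with its full target probability. No lossless verifier exceeds that probability, so every optimal verifier must do the same.

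Since $\pi(b0)=1/4$, an optimal verifier in $I_b$ accepts $b0$ whenever it is drafted. Since $\Pr[u\in T,\ b0\notin T]=3/8$, it accepts $u$ throughout that event. In particular, it accepts $u$ whenever $u,c\in T$. On this event a one-pass verifier cannot distinguish $I_b$ from $I_*$.

Symmetrically, optimality in $I_c$ forces it to accept $u$ in $I_*$ whenever $u,b\in T$. In $I_*$ it therefore accepts $u$ with probability $1/2$. This exceeds the target probability $3/8$ and contradicts losslessness. ∎
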